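# Planar Clustering by Powers of Diameters is Hardest for Exponents in (1, 2], Assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $\alpha$-MSD problem, $n$ points are to be partitioned into at most $k$ clusters so that the sum of the $\alpha$-th powers of the cluster diameters is as small as possible. In the plane this can be done in time $n^{O(k)}$, by a 1991 algorithm of Capoyleas, Rote and Woeginger. We show that for fixed rational $\alpha\in(1,2]$ their exponent is optimal up to a factor $O(\log^3k)$, assuming the Exponential Time Hypothesis (ETH). Thus planarity does not give the usual improvement from $k$ to $\sqrt k$. Both ends of the interval are sharp. On a real RAM, the problem can be solved in time $n^{O(\log^4k)}$ for $\alpha\le1$ and in time $n^{O(\sqrt k)}$ for $\alpha>2$, and the latter exponent is optimal under ETH.

## 1. Introduction

In the $\alpha$-MSD problem, the input is a finite point set $P$ and an integer $k$. The goal is a partition of $P$ into at most $k$ clusters that minimizes the sum of the $\alpha$-th powers of their diameters. The case $\alpha=1$ is the classical minimum sum of diameters problem, and $\alpha=2$ is the analogue of $k$-means for diameters.

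Mahajan, Nimbhorkar and Varadarajan [15] proved that $k$-means is NP-hard in the plane. They noted that the sum of radii [10] is an exception to the usual hardness of planar clustering, and they asked how hardness depends on $k$. For $k$-center [13], and for $k$-means and $k$-median with a given set of candidate centers [7], planarity gives running time $n^{O(\sqrt k)}$. The $n^{\Omega(k)}$ lower bounds of [7] need three or four dimensions.

Much less is known for diameters. Capoyleas, Rote and Woeginger [5] minimize any monotone function of the diameters in the plane in time $n^{O(k)}$. For $\alpha=1$, Behsaz and Salavatipour [2] give a planar approximation scheme, and exact $n^{O(k)}$ algorithms are known in all metrics [1, 11]. For $\alpha>1$, Banerjee et al. [1] prove an $n^{\Omega(k)}$ lower bound under ETH in metrics of constant doubling dimension. We know of no such bound in the Euclidean plane.

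We determine the planar exponent for every rational $\alpha>0$, up to polylogarithmic factors and assuming ETH. It is not monotone in $\alpha$.

**Theorem 1.** *Fix a rational $\alpha>0$. Consider $\alpha$-MSD for $n$ rational points in the plane, with $k\ge2$ and input length $N$.*

1. *If $1<\alpha\le2$, the problem is NP-hard. Assuming ETH, it has no $f(k)N^{o(k/\log^3k)}$ time algorithm for any computable $f$.*
2. *If $\alpha>2$, the problem is NP-hard and can be solved in time $n^{O(\sqrt k)}$. Assuming ETH, it has no $f(k)N^{o(\sqrt k)}$ time algorithm for any computable $f$.*
3. *If $\alpha\le1$, the problem can be solved in time $n^{O(\log^4k)}$.*

*The algorithms run on a real RAM that adds and compares $\alpha$-th powers of distances.*

On a Turing machine, the same algorithms come within $2^{-L}$ of the optimum, at an extra factor polynomial in $N$ and $L$.

The first part rests on the fact that a diameter constraint ties each boundary point of a round cluster to the opposite point. So one large cluster lets many wires cross at its center, and $O(w\log^2w)$ clusters can permute $w$ wires arbitrarily. This needs clusters of very different sizes. When $\alpha>1$, a large cluster does not absorb its small neighbours, and when $\alpha\le2$ it does not break up. Each algorithm exploits the failure of one of these two properties.

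Section 2 collects definitions and tools. Sections 3, 4 and 5 prove the three parts of the theorem.

## 2. Preliminaries

We write $\delta(C)$ for the diameter of $C$. The *cost* of a family of sets is $\sum\delta(C)^\alpha$. *Hull* means convex hull. A set *splits* a cluster if it contains some of its points but not all. Hidden constants may depend on $\alpha$.

**Definition 2.** A set is *$\ell$-simple* if it is given by a formula with at most $\ell$ closed discs and half-planes, using union, intersection, difference and symmetric difference.

Discs and half-planes cut out $O(n^3)$ subsets of $P$. So $\ell$-simple sets cut out $n^{O(\ell)}$ subsets, and these can be listed in time $n^{O(\ell)}$.

We use the following known facts.

**Proposition 3.**

1. *([5]) Some optimal clustering has pairwise disjoint hulls.*
2. *([16]; [8, Chapter 14]) Assuming ETH, binary constraint satisfaction problems (CSPs) of length $N$ with $m$ constraints cannot be solved in time $f(m)N^{o(m/\log m)}$, and those on the $\kappa\times\kappa$ grid cannot be solved in time $f(\kappa)N^{o(\kappa)}$. Both problems are NP-hard.*
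3. *A planar convex body $K$ of diameter $d$ has area at most $\pi d^2/4$. If its area is at least $\pi(d^2-b^2)/4$, then for some $o\in K$ it contains the disc of radius $d/2-b$ about $o$ and lies in the disc of radius $d/2+b$ about $o$.*
4. *([9]) A planar set of diameter $D>0$ lies in a convex body of constant width $D$. Such a body has a unique extreme point $b(\theta)$ in each direction $u(\theta)=(\cos\theta,\sin\theta)$. The map $b$ is continuous, and $b(\theta)-b(\theta+\pi)=Du(\theta)$.*
5. *(see [12]) For any $q>17$ points there are a center and a radius $r>0$ such that every disc about this center with radius in $[r,2r]$ contains between $q/17$ and $16q/17$ of the points.*

Item 3 follows from Bonnesen's inequality $L^2-4\pi\,\mathrm{area}\ge\pi^2(r_{\rm out}-r_{\rm in})^2$ [17], since the perimeter satisfies $L\le\pi d$ and $r_{\rm out}\ge d/2$; take $o$ to be the incenter. For item 5, take a smallest disc containing at least $q/17$ points. Its double is covered by 16 discs of smaller radius.

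Both reductions pass through the following problem.

**Definition 4.** A *balance system* consists of $s$ *sites*. Each site has two *chords*, except that a *terminal* has one. Each chord has two *ends*. Some ends are paired by *links*, in such a way that chords and links form paths. A link $\{c,c'\}$ comes with nonempty sets $E_c=-E_{c'}$ of integers in $[-V,V]$, where $V\ge1$.

A *valuation* gives the ends of each link values $t(c)=-t(c')\in E_c$, and gives unlinked ends the value $0$. The *sum* of a chord is the sum of the values of its ends. A valuation is *balanced* if the two chords of each non-terminal site have equal sums.

Put $M=10s^2V$. A *loose valuation* gives unlinked ends the value $0$ and linked ends values in $\frac12\mathbb Z\cup\{-\infty\}$, so that each link $\{c,c'\}$ satisfies one of the following:

- both values are finite and $t(c)+t(c')\ge0$, with equality only if $t(c)\in E_c$;
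- one value is $-\infty$ and the other is at least $M$.

The *excess* of a site is the maximum of $-2V$ and its chord sums, where a terminal's chord sum is halved.

**Lemma 1.** *A balanced valuation has total excess $0$. A loose valuation with total excess less than $1/4$ is a balanced valuation.*

**Proof:** Suppose some end has value $-\infty$. Orient its path so that this end precedes its partner. Let $c$ be the last end on the path that has value $-\infty$ and precedes its partner $c'$. The stretch of finite values starting at $c'$ stops at an unlinked end or at a value at least $M$. Its links have nonnegative sums and $t(c')\ge M$, so its chord sums add up to at least $M$. Hence some site has excess at least $M/(4s)$, and the total is at least $2.5sV-2sV>1/4$.

If all values are finite, the total excess is at least
$$\frac12\sum_{\text{links}}\big(t(c)+t(c')\big)+\frac12\sum_{\text{non-terminals}}|\text{difference of the chord sums}|,$$
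with equality for a valuation. Each nonzero term contributes at least $1/4$. □

## 3. Reduction from binary CSP for $1<\alpha\le2$

Take a binary CSP with $m$ constraints and domain $\{0,\dots,\nu-1\}$, $\nu\ge2$. We may assume that $m$ is large, that every variable occurs, and that every constraint allows some pair. Number the variable–constraint incidences $1,\dots,w$, where $w=2m$.

### 3.1. A layered balance system

We draw a site as a rectangle whose diagonals are its chords. There are four kinds.

- A *relay* has its two top corners linked. Balance says that their values are equal.
- A *merge* has both left corners and the top right corner linked. Balance says that the right value is the difference of the left values.
- A *fork* is the mirror image of a merge.
- A *terminal* has one diagonal, whose top corner is linked.

Sites are stacked in columns $0,\dots,T$. The links of *layer* $r$ join right corners in column $r-1$ to left corners in column $r$.

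In a *wide* layer, the links reverse their vertical order and form one *bundle*. In a *narrow* layer, both columns consist of $w$ relays, and the positions are divided into blocks of consecutive positions. The links reverse each block, and each block is a bundle. No two narrow layers are adjacent.

**Lemma 2.** *In polynomial time we can build such a system, with $O(w\log^2w)$ sites and bundles, that has a balanced valuation if and only if the CSP is satisfiable.*

**Proof:** Column $0$ has one terminal for each variable. Using $O(\log w)$ wide layers and columns of forks and relays, branch its link into one wire for each of its incidences. Follow this by a *middle column* of $w$ relays.

Next, permute the wires so that the two incidences of each constraint are adjacent. This takes $O(\log^2w)$ rounds of disjoint block reversals, by a standard argument (compare [3]). A 0/1 sequence is sorted in $O(\log w)$ rounds: sort both halves in parallel, and then reverse the middle block $1\cdots10\cdots0$. Quicksort about the median has $O(\log w)$ such phases. Each round is realized by a narrow layer followed by two wide layers. Finally, merge the two wires of each constraint and end the resulting link at a terminal.

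Give the linked ends of relay $p$ in the middle column the formal value $a_p\nu^p$. Propagating the link and balance equations outwards gives each linked end a form $\sum\pm a_p\nu^p$. Left of the middle column, a form involves incidences of only one variable; let $E_c$ be its set of values when these $a_p$ equal a common domain element. Right of the middle column, it involves incidences of only one constraint; let $E_c$ be its set of values on the allowed pairs. Thus $|E_c|\le\nu^2$, and we may take $V=\nu^{w+1}$.

A solution of the CSP gives a balanced valuation by evaluating the forms. Conversely, a balanced valuation determines domain elements $a_p$ in the middle column, and then every linked end has the value of its form. The form at a terminal involves all incidences of its variable or constraint. An equation $\sum d_p\nu^p=0$ with integers $|d_p|<\nu$ forces every $d_p=0$. Hence the $a_p$ agree on each variable and satisfy each constraint. □

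### 3.2. Properties of the layout

Let $k$ be the number of sites plus the number of bundles. Put
$$Q=(10k)^{10},\qquad\rho=1/Q,\qquad R=\lceil Q^{10/(\alpha-1)}\rceil\ge Q^{10}.$$
Give the layers distinct *levels* $1,\dots,T$, with the narrow layers receiving the lowest levels. Let $\Delta_j=R^j$ if level $j$ is narrow, and $\Delta_j=R^{3j}$ if it is wide. Let $\Delta_0=1$ and $\varepsilon=1/(QM^4\Delta_T)$.

The layout has the following properties.

1. **Strips.** Columns and layers occupy consecutive vertical strips. A column has width $3$, and the layer of level $j$ has width $\Delta_j$. Each bundle has a disc $B$ inscribed in its strip, with diameter $\Delta_B=\Delta_j$. The disc of a wide layer is centered at height $0$.

   In a narrow layer, the disc of block $b$ is centered at height $bQ\Delta_j$. In both adjacent columns, the $i$-th site of that block is centered at height $bQ\Delta_j+iQ$. In all other columns, the $i$-th site is centered at height $iQ$.

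2. **Cores.** The *grid* of $B$ is a set of $O(Q^2)$ points within $(1-\rho)\Delta_B/2$ of its center, such that every point of $B$ is within $\rho\Delta_B$ of a grid point. The *core* of $B$ is its grid together with the endpoints of the $k$ diameters at angles $1/k,2/k,\dots,1$ to the vertical.

3. **Stoppers.** Let $B$ have level $j$. For all $0\le i<j$ and $1\le r\le T$, there are $k$ *stoppers* inside the strip at distance $r\rho^2\Delta_i$ from its left wall. They lie at heights $Q\Delta_i,2Q\Delta_i,\dots,kQ\Delta_i$ above the center of $B$. The right wall has stoppers in the same way. Since $2(kQ\Delta_i)^2/\Delta_B\le\rho^2\Delta_i/2$, all stoppers are within $(\Delta_B-\rho^2)/2$ of the center.

4. **Sites.** Every end has a position, and the two ends of a chord are at distance exactly $5$. Relative to the center of its site, a linked end is within $\rho^3$ of its corner $(\pm1.5,\pm2)$. An unlinked end is within $\rho^3$ of $(\pm1.2,\,2-\sqrt{17.71})$. The *anchors* of a site are its unlinked ends and the two points $(0,\pm(2.5-\varepsilon V))$. Apart from this pair and the chords, all distances among the ends and anchors of a site are less than $4.9$.

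5. **Links.** In the bundle of $B$, the two ends of a link are at distance exactly $\Delta_B$. Ends of different links are at distance at most $\Delta_B-1/\Delta_B$. All these ends are within $\Delta_B/2+\rho^3$ of the center of $B$.

6. **Rows.** Let $\{c,c'\}$ be a link, with $E_c=\{t_1<\dots<t_\mu\}$, and put $t_{\mu+1}=M$. The *row* of $c$ consists of the points $c+\varepsilon v_i$ for $1\le i\le\mu+1$. The vector $v_i$ is fixed by two inner products:
   - with the unit vector pointing outwards along the chord of $c$, it is $t_i$ (or $t_i/2$ at a terminal);
   - with the unit vector from $c$ towards $c'$, it is $M\big(i-(2\mu+5)/4\big)$.

   The two unit vectors make an angle of about $53^\circ$, so $|v_i|=O(M^2)$.

The instance consists of the cores, stoppers, anchors and rows. It has polynomially many points.

By property 6, the distance between point $i$ in the row of $c$ and point $i'$ in the row of $c'$ is
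$$\text{at least }\Delta_B+\varepsilon M/2\ \text{ if } i+i'\le\mu+2,\qquad\text{and less than }\Delta_B\ \text{ otherwise.}\tag{1}$$
Put $\Theta=\sum_B\Delta_B^\alpha+s5^\alpha$ and $u=\alpha5^{\alpha-1}\varepsilon$.

### 3.3. Correctness of the reduction

We first show that a core does not break up. This is where $\alpha\le2$ is essential.

**Lemma 3.** *If the core of $B$ is partitioned into at most $k$ sets, each of diameter less than $\Delta_B$, then their cost exceeds $(1+\rho)\Delta_B^\alpha$.*

**Proof:** Scale $B$ to have diameter $1$ and center $0$. Let the sets be $C_i$, with diameters $\delta_i<1$. Since $\delta_i^\alpha\ge\delta_i^2$, it suffices to refute $\sum\delta_i^2\le1+\rho$. The $2k$ core points on the boundary circle are at least $\sigma=1/(4k)$ apart.

Suppose some $\delta_i\ge1-\sigma^2/4$. The set $C_i$ misses a point from each of the $k$ antipodal pairs. Two of the missed points lie in one set, so the sum is at least $1-\sigma^2/2+\sigma^2>1+\rho$.

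So all $\delta_i<1-\sigma^2/4$. Let $K_i$ be the $\rho$-neighbourhood of the hull of $C_i$. These bodies cover $B$, and their diameters $d_i=\delta_i+2\rho$ satisfy $\sum d_i^2\le1+9k\rho$. Proposition 3(3) therefore applies to each of them with $b=3\sqrt{k\rho}$.

Fix $i$ and put $a=d_i/2+b\le1/2-\sigma^2/16$. The body $K_i$ lies within distance $a$ of its point $o$. It also lies within $1/2+\rho$ of $0$, so its inner disc gives $|o|\le1/2-a+3b$. Suppose $K_i$ contains a point $x$ of the boundary circle, at angle $\theta$ from $o$. Then $|o|\ge1/2-a\ge\sigma^2/16$, and
$$|o|(1-\cos\theta)=|x-o|^2-(1/2-|o|)^2\le6ab\le3b.$$
Thus $1-\cos\theta\le768k^2b<2/k^2$, which gives $|\theta|<\pi/k$. So the $K_i$ do not cover the circle, a contradiction. □

Next we show that the large clusters stay in place. This is where $\alpha>1$ is essential.

**Lemma 4.** *In a clustering of cost at most $\Theta+1$, each disc $B$ has its own cluster $C_B$, with $\delta(C_B)\ge\Delta_B$. Each site has its own cluster, which contains its anchors. Every row point lies in the cluster of its site or of its disc.*

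**Proof:** We prove the following for $j=T,\dots,1$. Both statements are vacuous for $j=T+1$.

- $(a_j)$ The discs $B$ of level at least $j$ have distinct clusters $C_B$, where $C_B$ meets the core of $B$ and $\delta(C_B)\ge\Delta_B$.
- $(b_j)$ Each of these clusters lies within $(T+1)\rho^2\Delta_{j-1}$ of the strip of its disc.

Given $(a_j)$, call the other clusters *free*. Their cost, together with $\sum_B(\delta(C_B)^\alpha-\Delta_B^\alpha)$, is at most $26k\Delta_{j-1}^\alpha$. Hence
$$\delta(C)<\tfrac12Q\Delta_{j-1}\ \text{ for free }C,\qquad\delta(C_B)-\Delta_B\le\frac{26k\Delta_{j-1}}{R^{\alpha-1}}<\rho^2\Delta_{j-1}.\tag{2}$$

*Proof of $(a_j)$.* The cores of level $j$ are at least $\rho\Delta_j/2$ from the walls of their strip. By $(b_{j+1})$, they are covered by clusters that are free at stage $j+1$. By (2), each such cluster meets at most one of these cores. By Lemma 3, the clusters meeting one core cost at least $\Delta_j^\alpha$. They cost more than $(1+\rho)\Delta_j^\alpha$ unless one of them has diameter at least $\Delta_j$. Since $\rho\Delta_j^\alpha>26k\Delta_{j-1}^\alpha$, every core has such a cluster.

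*Proof of $(b_j)$.* Put $\eta=\rho^2\Delta_{j-1}$. We show, by induction from left to right, that if $B$ is in layer $r$ then $C_B$ extends less than $(r+1)\eta$ to the right of its strip.

Consider the $k$ stoppers of $B$ at distance $r\eta$ from the left wall. There are fewer than $k$ free clusters, and by (2) each contains at most one of them. So one of these stoppers lies in some $C_{B'}$. We claim that $B'=B$.

- By induction, $B'$ is not in an earlier layer.
- The other discs of layer $r$ are too far away vertically.
- Suppose $B'$ is in a later layer. Its strip is at least $\Delta_B/2$ from the stopper. If its level exceeds $j$, this contradicts $(b_{j+1})$. If its level is $j$, then $\Delta_B\ge R\Delta_j$, whereas $\delta(C_{B'})\le2\Delta_j$.

So $C_B$ contains the stopper, and $\delta(C_B)<\Delta_B+\eta$ completes the induction. The other direction is symmetric.

Finally, $(b_1)$ shows that all anchors lie in free clusters. There are at most $s$ of these, and by (2) none reaches two sites. So each site has exactly one. By $(b_1)$ and (2), a row can be reached only by the clusters of its own site and disc. □

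**Lemma 5.** *If there is a balanced valuation, some clustering costs at most $\Theta+u/10$. If some clustering costs at most $\Theta+u/5$, there is a balanced valuation.*

**Proof:** Take a balanced valuation. Give each site its anchors and, for each of its linked ends $c$ with $t(c)=t_x$, the first $x$ points of the row of $c$. Give each disc its core, its stoppers and the remaining points of its rows.

At the two ends of a link, the indices satisfy $x+x'=\mu+1$. By (1) and properties 2, 3 and 5, the cluster of $B$ has diameter $\Delta_B$. (The core points on its circle are within $0.97\Delta_B$ of all its rows.) A site with excess $e$ has diameter $5+\varepsilon e+O(\varepsilon^2M^4)$. By Lemma 1, the total cost is $\Theta+O(k\varepsilon^2M^4)\le\Theta+u/10$.

Conversely, take a clustering of cost at most $\Theta+u/5$ and apply Lemma 4. For a linked end $c$, let $x$ be the largest index of a point of its row in the cluster of its site, and put $t(c)=t_x$. If there is no such point, put $x=0$ and $t(c)=-\infty$.

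Projecting on the chords shows that a site with excess $e$ has diameter at least $5+\varepsilon e$. By convexity, it costs at least $5^\alpha+ue$. So the total excess is at most $1/5$. Also, every excess is at least $-2V$, so
$$\delta(C_B)-\Delta_B\le\frac{u/5+2uVs}{\Delta_B^{\alpha-1}}<\frac{\varepsilon M}2.$$

If $x,x'\le\mu$ at the two ends of a link, then the points with indices $x+1$ and $x'+1$ lie in $C_B$, and (1) gives $x+x'\ge\mu+1$. If either index is $\mu+1$, this inequality is trivial. It implies that $t$ is a loose valuation. By Lemma 1, $t$ is balanced. □

### 3.4. The details of the layout

It remains to place the ends so that properties 4 and 5 hold.

Consider a disc of diameter $\Delta$, and take its center as the origin. Its links join corners at heights $y_1<\dots<y_d$ on its left wall to corners at heights $z_1>\dots>z_d$ on its right wall. Consecutive heights differ by at least $4$. All heights are bounded in absolute value by $Y$, where $Y=Q^2$ for a narrow layer and $Y=Q^2R^{j-1}$ for a wide layer of level $j$. In both cases $Y^2/\Delta\le\rho^6$.

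Let $J_i$ be the interval of real numbers nearest to $y_i$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $-z_i$ on $J_i$. It is convex. Let $\Gamma$ be the curve
$$x=-\frac\Delta2+\frac{y^2/2+\varphi(y)}\Delta,\qquad|y|\le Y+1.$$
Choose any points $p_i\in\Gamma$ with heights within $1$ of $y_i$. Let $q_i$ be the point at height $z_i$ that is to the right of $p_i$ and at distance $\Delta$ from it. All these points are within $O(\rho^6)$ of their walls, and within $\Delta/2+O(\rho^6)$ of the origin.

Write $q_l=(\Delta/2+\beta_l,z_l)$. For $p\in\Gamma$ at height $y$,
$$|p-q_l|=\Delta+\beta_l+\frac{z_l^2/2-yz_l-\varphi(y)}\Delta+O\!\left(\frac{Y^4}{\Delta^3}\right).$$
The concave function $-yz_l-\varphi(y)$ is constant on $J_l$, and elsewhere its slope has absolute value at least $4$. For $i\ne l$, the height of $p_i$ is at least $1$ away from $J_l$. Hence
$$|p_i-q_l|\le\Delta-4/\Delta+O(\rho^{12}/\Delta),$$
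and property 5 holds.

Now process the layers from left to right. Each $p_i$ is a right corner of a site. If the opposite corner is linked, it has already been placed, and we choose $p_i\in\Gamma$ at distance $5$ from it. There is such a point within $O(\rho^6)$ of the nominal corner. Otherwise we choose $p_i$ at height $y_i$.

Last, we put each unlinked end at abscissa $\pm1.2$ in its site, at distance $5$ from the opposite end. The displacements do not accumulate, because every $q_i$ has its nominal height. This gives property 4.

### 3.5. Dealing with the irrational coordinates

As in [15], the gap in Lemma 5 allows rounding. The coordinates and $\Theta$ can be computed to any polynomial number of bits in polynomial time. The instance has diameter at most $Q\Delta_T$. So moving each point by at most $\varepsilon/(Q^2\Delta_T)$ changes the cost of every clustering by less than $u/100$. Round the points to this precision, and take as the bound a rational number within $u/100$ of $\Theta+0.15u$.

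The reduction takes polynomial time and has $k=O(m\log^2m)$. An exponent $o(k/\log^3k)$ is therefore $o(m/\log m)$. Theorem 1(1) follows from Proposition 3(2).

## 4. The case $\alpha>2$

### 4.1. The algorithm

Take an optimal clustering with disjoint hulls, and let $D$ be its largest diameter. We may assume $D>0$. We show that clusters have bounded density, as they do for clique covers of unit disk graphs [14].

**Lemma 6.** *Every disc of radius $D$ meets $O(1)$ hulls.*

**Proof:** Merging the clusters in question gives diameter at most $4D$. So at most $32^\alpha$ of them have diameter $D/8$ or more.

Choose an integer $a$ with $a^2(\sqrt2/a)^\alpha\le1/2$. Cutting a largest cluster by an $a\times a$ grid saves at least $D^\alpha/2$. Suppose that $a^2$ hulls of diameter less than $D/8$ meet one disc of diameter $D/4$. Merging them costs at most $(D/2)^\alpha<D^\alpha/2$, and frees enough clusters to make that cut. This contradicts optimality. Since $O(1)$ such discs cover the given one, the lemma follows. □

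Each cluster is therefore cut out of $P$ by a disc of radius $D$ and $O(1)$ half-planes. So there are $n^{O(1)}$ candidate clusters.

Given any $q>17$ of the clusters, apply Proposition 3(5) to one point from each. By averaging, some circle with radius in $[r,2r]$ meets at most $qD/r$ hulls. By Lemma 6, it meets $O(1+r/D)$ hulls. So it meets $O(\sqrt q)$ hulls.

The algorithm tries every such disc, every choice of $O(\sqrt q)$ candidates to remove, and every balanced division of the remaining number of clusters. It then recurses on the points inside and outside. For $q\le17$ it tries all choices of candidates. The running time satisfies $T(q)\le n^{O(\sqrt q)}T(16q/17)$, so $T(k)=n^{O(\sqrt k)}$.

### 4.2. The lower bound

Take a CSP with domain $\{0,\dots,\nu-1\}$ on the $\kappa\times\kappa$ grid, where $\kappa$ is large. We encode it by additive constraints; a related encoding is used for $k$-center in [4].

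Place $k=s=(\kappa+1)^2$ sites at the integer points of $[0,\kappa]^2$. Each has a horizontal and a vertical chord, and facing ends of adjacent sites are linked. The unit squares of $[0,\kappa]^2$ are the variables, and squares outside it have value $0$. Colour the squares $0,1,2,3$ by the parities of their coordinates. A square with value $a$ and colour $i$ has *potential* $a\nu^i$.

At the east end of a chord, $E_c$ consists of the potential above the link minus the potential below it, over all allowed pairs of values. At a north end, it is the right potential minus the left one. We may take $V=\nu^4$. The four squares at a site have distinct colours. So the site is balanced exactly when, for each of them, the two ends bordering it use the same value. Hence a balanced valuation exists if and only if the CSP is satisfiable.

Put $\rho=(10k)^{-10}$, $\varepsilon=\rho^2/M^2$ and $\lambda=1-2\varepsilon$. Surround each site by a disc of diameter $1$. The instance has the following points:

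- the grid of each disc, as in Section 3.2;
- for each site, two anchors at distance $\lambda-4\varepsilon V$, placed symmetrically on the line of slope $1$ through it;
- for each unlinked end, an anchor at distance $1/2-\varepsilon$ from the site in the direction of that end;
- for each link $\{c,c'\}$, a row on the segment between its sites. Its offsets from the midpoint, measured away from the site of $c$, are $\varepsilon\tau$ for the integers $|\tau|\le2M$ with $\tau\notin2E_c$.

Put $\Theta=k\lambda^\alpha$ and $u=2\varepsilon\alpha\lambda^{\alpha-1}$.

**Lemma 7.** *Both statements of Lemma 5 hold for this instance.*

**Proof:** Given a balanced valuation, cut each row at the missing offset $2\varepsilon t(c)$. A site with excess $e$ then has diameter $\lambda+2\varepsilon e$. The total cost is $\Theta+O(k\varepsilon^2M^2)\le\Theta+u/10$.

Conversely, suppose the cost is at most $\Theta+u/5\le k$. Let the diameters be $\delta_1,\dots,\delta_k$, padded with zeros if necessary. The $\rho$-neighbourhoods $K_i$ of the hulls cover the discs, so $\sum(\delta_i+2\rho)^2\ge k$.

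The function $\delta^\alpha-1-\frac\alpha2(\delta^2-1)$ is nonnegative, vanishes only at $1$, and tends to infinity. It follows that $k-O(k\rho)\le\sum\delta_i^2\le k$, and that every $\delta_i=1+o(1)$, uniformly as $k\to\infty$. Comparing areas, each $K_i$ has area $\pi/4-o(1)$, of which only $o(1)$ lies outside the discs. By Proposition 3(3), $K_i$ is within $o(1)$ of a disc of diameter $1$.

By compactness, a disc of diameter $1$ whose center is at least $0.01$ from every integer point has area bounded away from zero outside our discs. So each cluster lies within $0.02$ of the disc of one site, and each site has exactly one cluster. That cluster contains the anchors of the site, and each row is shared by its two sites.

For a linked end $c$, let $\varepsilon\tau$ be the largest offset of a row point in the cluster of its site. Put $t(c)=(\tau+1)/2$, or $-\infty$ if there is no such point. The next row point, if any, belongs to the other site. It has offset $\varepsilon(\tau+1)$, unless $t(c)\in E_c$, when it has offset $\varepsilon(\tau+2)$. Hence $t$ is a loose valuation. A site with excess $e$ has diameter at least $\lambda+2\varepsilon e$, and so costs at least $\lambda^\alpha+ue$. Lemma 1 finishes the proof. □

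We round as in Section 3.5. Theorem 1(2) follows from Proposition 3(2).

## 5. The case $\alpha\le1$

Fix an optimal clustering with as few clusters as possible. Merging clusters must increase the cost, and $x^\alpha$ is subadditive. So every family $\mathcal G$ of at least two clusters satisfies
$$\sum_{C\in\mathcal G}\delta(C)<\delta\Big(\bigcup\mathcal G\Big).\tag{3}$$
Merging arguments of this kind underlie [1, 2, 10, 11]. We use only (3), so every statement below also holds for any subfamily of the clusters.

As in [10], some balanced circle splits only $O(1)$ clusters. The difficulty is that these clusters need not have short descriptions. We will assemble each of them from pieces.

For each cluster $B$ with $\delta(B)>0$, fix a body $K_B\supseteq B$ of constant width $\delta(B)$. By (3), it meets no other hull.

**Lemma 8.** *Let $Z$ be a point or a body $K_B$. Let $\mathcal N$ be the clusters, other than $B$ in the second case, whose hulls are at distance $a(C)\le h$ from $Z$.*

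1. *After discarding at most two members of $\mathcal N$, the rest have total diameter at most $2h$.*
2. *$\sum_{C\in\mathcal N}\min\{\delta(C),h-a(C)\}\le2h$.*
3. *If $g$ is 1-Lipschitz, every interval of length $\ell>0$ contains a $t$ such that $\{g=t\}$ meets at most $2+2h/\ell$ hulls of $\mathcal N$.*

**Proof:** Take a farthest pair of points in the union of $\mathcal N$ (and $B$, if present). Let $\mathcal T$ be the members of $\mathcal N$ containing these points. The pair is at distance at most $\delta(Z)+\sum_{\mathcal T}(a(C)+\delta(C))$. By (3), $\sum_{\mathcal N\setminus\mathcal T}\delta(C)\le\sum_{\mathcal T}a(C)$. This gives the first two items, and averaging gives the third. □

### 5.1. Repairing a cut

Let $w(B)$ be the number of clusters contained in the $2\delta(B)$-neighbourhood of $B$. Thus $1\le w(B)\le k$.

**Lemma 9.** *Each cluster $B$ with $\delta(B)>0$ lies in an $O(1)$-simple set $E$ with the following properties. Every other cluster meeting $E$ has diameter less than $\delta(B)$. The set $E$ splits at most three clusters, and each of them has $w(C)\le w(B)/2$.*

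**Proof:** Scale so that $\delta(B)=1$. Put $h=1/100$, $\gamma=h/48$ and $\eta=h/400$. Let $e(x)$ be the distance from $x$ to $K_B$, and let $\mathrm{top}(C)$ be the maximum of $e$ on $C$. By (3), a cluster $C\ne B$ with $\mathrm{top}(C)\le h$ has diameter less than $2h$.

Let $g$ be the distance to an $\eta$-dense set of $O(1)$ points of $K_B$. Then $e\le g\le e+\eta$. Choose $t\in[\eta,h]$ such that:

1. $E_t=\{g\le t\}$ splits at most three clusters;
2. no cluster $C\ne B$ with $\delta(C)\ge\gamma$ has $\mathrm{top}(C)\in[t-\eta,t]$;
3. the band $\{t-4\gamma\le e\le t+2\gamma\}$ contains at most $w(B)/2$ clusters.

By Lemma 8, the first two conditions exclude values of measure at most $h/2$ and $98\eta$. A cluster lies in the band only if it is counted by $w(B)$, and then for values of measure at most $6\gamma$. So the third condition excludes measure at most $12\gamma=h/4$. Hence $t$ exists.

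Suppose $E_t$ splits a cluster $C$ with $\mathrm{top}(C)>t$. We remove $C$ by a half-plane. Let $pq$ be a shortest segment from $K_B$ to the hull of $C$, and let $a$ be its length. Consider the slab between the perpendiculars to $pq$ at $p$ and $q$. Let $\mathcal S$ be the clusters other than $B$ that have top at most $t$ and whose hulls meet the slab.

The body $K_B$ lies in the unit disc about the boundary point opposite to $p$. So every point of $\bigcup\mathcal S$ is within $\sqrt{2h+h^2}+2h<1/2$ of $p$. Also $t<a+\delta(C)$. Hence $B\cup C\cup\bigcup\mathcal S$ has diameter at most $1+a+\delta(C)$. By (3), the diameters in $\mathcal S$ add up to less than $a$. So some line inside the slab misses all their hulls. It bounds a half-plane that contains $B$, avoids $C$, and splits no cluster with top at most $t$.

Let $E$ be the intersection of $E_t$ with these at most three half-planes. Every cluster meeting $E$ has top at most $t$. If $E$ splits $C$, then so does $E_t$, and thus $\mathrm{top}(C)>t-\eta$. So $\delta(C)<\gamma$, and the $2\delta(C)$-neighbourhood of $C$ lies in the band. □

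**Lemma 10.** *Suppose an $\ell$-simple set $U$ splits $m$ clusters of diameter less than $D$. Then some $(\ell+O(m\log k))$-simple set splits no cluster of diameter less than $D$, and agrees with $U$ on all clusters of diameter at least $D$.*

**Proof:** Take a split cluster $B$ with $\delta(B)<D$, and its set $E$ from Lemma 9. Neither $U\cup E$ nor $U\setminus E$ splits $B$, and both agree with $U$ on clusters of diameter at least $D$.

A newly split cluster must be split by $E$. It lies outside $U$ in the first case and inside $U$ in the second. As $E$ splits at most three clusters, one of the two choices splits at most one new cluster. That choice decreases $\sum(1+\lfloor\log_2w(C)\rfloor)$, taken over split clusters of diameter less than $D$. Repeat until the sum is zero. □

### 5.2. Dividing a cluster

Throughout this subsection, $A$ is a cluster of diameter $D>0$, and all other clusters have smaller diameter. Let $K=K_A$, with $b(\theta)$ as in Proposition 3(4).

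Each $x\notin K$ can be written uniquely as $b(\theta)+e\,u(\theta)$ with $e>0$ and $\theta$ modulo $2\pi$. We call $\theta$ its *direction* and $e$ its *height*. The points of direction $\theta$ form the *ray* $\theta$. We say that $x$ is *over* an interval $I$ if its direction is in $I+\pi\mathbb Z$. Define
$$\sigma(I)=\min\{\delta(b(I)),\delta(b(I+\pi))\},\qquad g_\theta(x)=\max\{|x-b(\theta)|,|x-b(\theta+\pi)|\}-D.$$
The *lens* $\Lambda(\theta)=\{g_\theta\le0\}$ contains $K$. Let $H(\theta)$ be the closed half-plane to the left of the line from $b(\theta+\pi)$ to $b(\theta)$. Outside $K$, it consists of the points with direction in $[\theta,\theta+\pi]$. This line cuts the lens into two halves, each of diameter $D$ [6].

For each cluster $C\ne A$, choose $\theta_C$ such that $C$ lies strictly beyond the supporting line of $K$ at $b(\theta_C)$ with normal $u(\theta_C)$. The point $b(\theta_C+\pi)$ plays the role of the witnesses in [2].

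**Lemma 11.**

1. *If $\theta\in I$, $x$ is over $I$, and $g_\theta(x)\le t$ with $t\ge0$, then $x$ has height at most $5(t+\sigma(I))$.*
2. *If $x\in C\cap\Lambda(\theta)$ and $C\ne A$, then $x$ and the ray $\theta_C$ are strictly on the same side of $\partial H(\theta)$.*

**Proof:** For the first item, let $h=\sigma(I)$. By symmetry, assume $\delta(b(I))=h$. Let $e$ be the height of $x$. If its direction is in $I+\pi$, then $D+t\ge|x-b(\theta)|\ge D+e-h$. If $h>D/4$, then $e\le D+t\le4h+t$.

In the remaining case, $x$ has direction $\phi\in I$ and $h\le D/4$. Then $D|u(\phi)-u(\theta)|\le D+h$, so $\cos(\phi-\theta)\ge1/5$. Hence
$$D+t\ge\langle x-b(\theta+\pi),u(\theta)\rangle\ge D-h+e/5.$$

For the second item, $x$ and $b(\theta_C+\pi)$ lie in the lens and are more than $D$ apart. So they are strictly on opposite sides of the line. The ray $\theta_C+\pi$ is on the side of its starting point, and the ray $\theta_C$ is on the other side. □

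**Lemma 12.** *Let $I$ be a closed interval of length less than $\pi$, with $\sigma(I)=h>0$. There are an interior point $\theta^*$ of $I$ and an $O(\log k)$-simple set $Y$ such that:*

1. *$Y$ agrees with $H(\theta^*)$ on $K$ and at all points not over $I$;*
2. *$O(\log k)$ hulls contain a boundary point of $Y$ of height at most $10h$.*

**Proof:** The directions of the points in the hull of a cluster $C\ne A$ form an arc. Mark the endpoints of these arcs, modulo $\pi$.

Put $I_0=I$ and $h_0=h$. If $I_j$ has a mark in its interior, cut it at an interior point $\theta_j$ into two intervals with the same value $h_{j+1}$ of $\sigma$. This is possible by continuity. Let $I_{j+1}$ be the part with fewer interior marks. The process stops at some $I_r$ with $r=O(\log k)$. Let $\theta^*$ be an interior point of $I_r$.

For each $j$, we choose $\phi_j,\psi_j\in I_j$ such that the rays $\phi_j$ and $\psi_j+\pi$ each meet at most 22 hulls at heights up to $10h_j$. This is trivial if $h_j=0$. Otherwise there are two cases.

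- For $j<r$, take an endpoint $p$ of a farthest pair in $b(I_j)$. Let $g(x)$ be the distance from $p$ to the point of $K$ nearest to $x$. This function is 1-Lipschitz and constant on rays, and it takes every value in $[0,h_j]$ on rays of $I_j$. Lemma 8(3) gives $\phi_j$. The same argument for $I_j+\pi$ gives $\psi_j$.
- For $j=r$, take $\phi_r=\psi_r=\theta^*$. A hull meeting one of these rays meets all rays of $I_r$, or all rays of $I_r+\pi$. So its diameter is at least $h_r$, and Lemma 8(1) applies.

Let $V_j=H(\phi_j)\cup H(\psi_j)$ if $\phi_j\le\psi_j$, and $V_j=H(\phi_j)\cap H(\psi_j)$ otherwise. Outside $K$, its boundary consists of the two chosen rays.

For $j\ge1$, let $G_j=\{g_{\theta_{j-1}}\le t_j\}\supseteq K$. By Lemma 8(3), choose $t_j\in[0,h_j]$ so that $\partial G_j$ meets at most 22 hulls that come within $10h_j$ of $K$. By Lemma 11(1), applied to both parts of $I_{j-1}$, the points of $G_j$ over $I_{j-1}$ have height at most $10h_j$. Define
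$$Y_r=V_r,\qquad Y_{j-1}=(Y_j\cap G_j)\cup(V_{j-1}\setminus G_j),\qquad Y=Y_0.$$

By induction, $Y_j$ agrees with $H(\theta^*)$ on $K$ and at all points not over $I_j$. So a boundary point of $Y_{j-1}$ outside $K$ is over $I_{j-1}$. It lies in $\partial V_{j-1}$, in $\partial G_j$, or in $G_j\cap\partial Y_j$. Therefore every boundary point of $Y$ of height at most $10h$ lies on some $\partial V_j$ or $\partial G_j$ at height at most $10h_j$. Each $j$ accounts for at most 66 hulls. □

**Lemma 13.** *Let $\mathcal M$ be a set of $m\ge1$ clusters other than $A$. There are an $O(\log^2k)$-simple set $Y$ and $O(1)$-simple sets $S_1,S_2$ such that:*

1. *$Y$ splits no cluster other than $A$;*
2. *$A\cap Y\subseteq S_1$ and $A\setminus Y\subseteq S_2$;*
3. *every point of $S_1$ is within distance $D$ of every point of $S_2$;*
4. *each $S_i$ meets at most $4m/5$ clusters of $\mathcal M$.*

**Proof:** For each $C\in\mathcal M$, put unit weight on every number in $\theta_C+\pi\mathbb Z$. Among the inclusion-minimal closed intervals of weight at least $m/5$, choose $J=[\theta_1,\theta_2]$ with $h=\sigma(J)$ smallest.

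Suppose $h=0$. Take $Y\supseteq P$, $S_1=\Lambda(\theta_1)\cap\Lambda(\theta_2)$ and $S_2=\emptyset$. If $\theta_C\in J+\pi\mathbb Z$ and $x\in C\cap S_1$, then $x$ is over $J$ by Lemma 11(2). It then has height $0$ by Lemma 11(1), which is impossible. So all four statements hold.

Now suppose $h>0$. A single number has weight less than $m/5$, so $J$ has weight less than $2m/5$. Choose $\theta_0<\theta_1$ and $\theta_3>\theta_2$, as close to $J$ as possible, with
$$\sigma([\theta_0,\theta_1])=\sigma([\theta_2,\theta_3])=h.$$
They exist because an interval of length $\pi$ has $\sigma=D$. By the choice of $h$, the interval $(\theta_0,\theta_3)$ has weight less than $4m/5$. In particular, its length is at most $\pi$.

Apply Lemma 12 to $[\theta_0,\theta_1]$ and to $[\theta_2,\theta_3]$, obtaining $(\theta',Y')$ and $(\theta'',Y'')$. Let $G=\{\max(g_{\theta_1},g_{\theta_2})\le t\}$. Choose $t\in[0,h]$ so that $\partial G$ meets at most 22 hulls within $10h$ of $K$. Put $U=(Y'\triangle Y'')\cap G$.

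Outside $K$, the closure of $U$ lies over $[\theta_0,\theta_3]$. By Lemma 11(1), its points have height at most $10h$. The hull of a split cluster meets $\partial U$, so $U$ splits $O(\log k)$ clusters. Let $Y$ be the result of applying Lemma 10 to $U$. On $A$, it agrees with $W=H(\theta')\triangle H(\theta'')$.

Put $\Lambda=\Lambda(\theta')\cap\Lambda(\theta'')$, $S_1=\Lambda\cap W$ and $S_2=\Lambda\setminus W$. The first two statements hold by construction. A point of $S_1$ and a point of $S_2$ lie in a common half of one of the two lenses, which gives the third. By Lemma 11(2), a cluster $C\in\mathcal M$ can meet $S_1$ only if $\theta_C\in(\theta',\theta'')+\pi\mathbb Z$, and can meet $S_2$ only otherwise. That interval has weight between $m/5$ and $4m/5$, which gives the fourth. □

### 5.3. The algorithm

There are two procedures. For every $j\le k$, each keeps the cheapest answer found that has at most $j$ clusters. All sets $Y,S_1,S_2$ below range over the $O(\log^2k)$-simple sets, and the recursion is cut off at depth $O(\log^2k)$.

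$\mathrm{Closed}(X)$ partitions $X$. It tries the following options.

- Take $X$ as one cluster, or as none if it is empty.
- Combine $\mathrm{Closed}(X\cap Y)$ and $\mathrm{Closed}(X\setminus Y)$.
- For an interpoint distance $D$, call $\mathrm{Open}(X,X,D)$. Make the returned set one further cluster, charged $D^\alpha$.

$\mathrm{Open}(X,Z,D)$ returns a subset of $Z$ of diameter at most $D$, together with a partition of the rest of $X$. It tries the following options.

- If $\delta(Z)\le D$, return $Z$ and $\mathrm{Closed}(X\setminus Z)$.
- Put $X_1=X\cap Y$, $X_2=X\setminus Y$ and $Z_i=Z\cap X_i\cap S_i$. If all distances between $Z_1$ and $Z_2$ are at most $D$, combine the two calls $\mathrm{Open}(X_i,Z_i,D)$, taking the union of their returned sets.

Every answer is feasible, and its charge is at least its cost. We show that some sequence of choices produces our optimal clustering.

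Let $X$ be a union of clusters, and let $A$ be one of them, with diameter $D>0$. Apply Lemma 10 to the set of Lemma 9 for $A$. This splits off a union of clusters in which $A$ is the unique largest. Call Open on it.

Now apply Lemma 13 repeatedly, with $\mathcal M$ the clusters other than $A$ that meet the current $Z$. In every call, $X\setminus A$ is a union of clusters and $A\cap X\subseteq Z$. After $O(\log k)$ levels $\mathcal M$ is empty, so $Z=A\cap X$ and the first option applies. Thus $O(\log k)$ levels *extract* $A$, leaving calls to Closed on unions of clusters.

Suppose $X$ is a union of $q>17$ clusters. Apply Proposition 3(5) to one point from each. By Lemma 8(3), one of the resulting discs splits at most six clusters. Extract these one after another, and then split all remaining sets by the disc. Each resulting set is a union of at most $16q/17$ clusters. If $q\le17$, each cluster can be split off by an intersection of at most 16 half-planes.

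So depth $O(\log^2k)$ suffices. Each call has $n^{O(\log^2k)}$ options, and the running time is $n^{O(\log^4k)}$. This proves Theorem 1(3).

## 6. Discussion

Assuming ETH, the best exponent for planar $\alpha$-MSD is at most polylogarithmic in $k$ for $\alpha\le1$, nearly linear for $1<\alpha\le2$, and $\Theta(\sqrt k)$ for $\alpha>2$. Several questions remain.

- For $\alpha=1$ our algorithm is quasi-polynomial. We do not know a polynomial one.
- For $1<\alpha\le2$ there is a gap of $\log^3k$ in the exponent. Two logarithms come from sorting by reversals, and one from Proposition 3(2).
- The instances of Section 3 have superpolynomial spread, that is, ratio of largest to smallest distance. In the spirit of [15], one may ask whether polynomial spread allows an exponent $O(\sqrt k)$ for $1<\alpha\le2$.
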